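# Improving Compressed Counting for All Orders at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed Counting (CC)* estimates the $\alpha$th frequency moment of a non-negative data stream from $k$ random projections. With Li's *optimal power* estimator, the relative variance is of order $\Delta^2/k$ as $\alpha\to1-$, where $\Delta=|1-\alpha|$. The factor $\Delta^2$ is what makes entropy estimation possible, but each $\alpha$ needs its own projections.

This paper shows that a single sketch can keep the factor $\Delta^2$ for every order, on both sides of 1. For an arbitrary set of orders in a compact subinterval of $(0,2)$, we give unbiased estimators with relative variance $O(\Delta^2N/k)$, where $N$ is an explicit covering number. We prove a matching lower bound for all linear sketches.

Consequently, in dimension $D$, $\Theta(\nu^{-2}\sqrt{\log D})$ projections are necessary and sufficient to report, within $\pm\nu$, a Rényi entropy whose order is chosen after the stream has passed. Shannon entropy is included. An extra factor $O(\log\log D)$ recovers the whole entropy curve uniformly.

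## 1 Introduction

### 1.1 The Data Stream Model

A vector $A\in\mathbb R^D$ receives a sequence of positive and negative increments to its coordinates. As in [1, 2], we use the *relaxed strict-Turnstile* model, which requires $A\ge0$ only at query time.

A *linear sketch* with $k$ projections maintains $\mathbf R^{\mathrm T}A$, where $\mathbf R\in\mathbb R^{D\times k}$ is random and independent of $A$. Estimators may use the randomness that generated $\mathbf R$. The cost is $k$.

### 1.2 Frequency Moments and Entropies

The frequency moments and Rényi entropies are
$$F_{(\alpha)}=\sum_{l=1}^DA_l^\alpha,\qquad H_\alpha=\frac1{1-\alpha}\log\frac{F_{(\alpha)}}{F_{(1)}^\alpha}.$$
Shannon entropy is $H_1=\lim_{\alpha\to1}H_\alpha$.

One counter gives $F_{(1)}$ exactly. An additive error $\nu$ in $H_\alpha$ therefore corresponds to a relative error of about $\nu\Delta$ in $F_{(\alpha)}$. This is why the variance has to carry a factor $\Delta^2$.

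### 1.3 Our Contributions

The concluding section of [1] notes that CC needs separate samples for each order, and regards this as the cost of a guarantee that holds for all data. We determine how much of that cost is necessary.

Fix $0<a<1<b<2$. Throughout, $c$ and $C$ are positive constants that depend only on $a$ and $b$. We assume $D\ge3$ and write $\Lambda=\ln D$. For a non-empty set of orders $\mathcal S\subseteq[a,b]$, define
$$N=\min\{n\ge1:\ \mathcal S\text{ is covered by }n\text{ closed intervals of length }n/\Lambda\}.$$
Thus $N\le\min\{|\mathcal S|,\lceil\sqrt{2\Lambda}\rceil\}$.

- **Theorem 1** gives one sketch, with unbiased estimators for all $\alpha\in\mathcal S$, whose variances are at most $C\Delta^2NF_{(\alpha)}^2/k$.
- **Theorem 2** shows that no linear sketch improves this by more than a constant factor, whatever the set $\mathcal S$.
- **Theorem 3** applies these bounds to the curve $\alpha\mapsto H_\alpha$.

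The main new step is a recentering iteration. It removes the drift of skewed projections at all scales simultaneously, and this is what preserves $\Delta^2$.

### 1.4 The Significance of the Improvement

The table gives the number of projections needed to answer one entropy query within $\pm\nu$ with constant probability.

| Method | Orders available from one sketch | Projections |
|---|---|---|
| CC [1, 3] | one $\alpha<1$ | $O(\nu^{-2})$ |
| Clifford and Cosma [4] | $\alpha=1$ | $O(\nu^{-2})$ |
| Wang [8] | all $\alpha\in[0,2]\setminus\{1\}$ | $O(\nu^{-2}\Delta^{-2}\log D)$ |
| This paper | all $\alpha\in[a,b]$ | $\Theta(\nu^{-2}\sqrt{\log D})$ |

Our results concern the number of real-valued projections. We do not analyze bit precision or running time, and the constants are not optimized. For a single $\alpha<1$, the estimators of [1, 3] have much smaller constants.

Section 2 reviews earlier work. Section 3 presents the estimator, Section 4 proves its optimality, and Section 5 treats the entropy curve.

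## 2 Review of Previous Algorithms

### 2.1 Estimators for One Order

Stable random projections are due to Indyk [6], and Harvey, Nelson and Onak [5] used moments near 1 to estimate entropy. CC [2] takes the entries of $\mathbf R$ to be maximally skewed and $\alpha$-stable. Its geometric mean estimator has relative variance of order $\Delta/k$.

The optimal power estimator [1] is far better as $\alpha\to1-$, but gains little as $\alpha\to1+$. For an explicit power and $\alpha<1$, Li and Zhang [3] obtained the asymptotic relative variance $\Delta^2(3-2\Delta)/k$. Clifford and Cosma [4] treated the limit $\alpha=1$. Each of these sketches is tied to one order.

### 2.2 Sketches for Many Orders

Universal sketches such as [7] answer many queries from one summary. The closest work is Wang's harmonic sketch [8]. It estimates any $F_{(\alpha)}$, $0\le\alpha\le2$, with relative error $\epsilon$ from $O(\epsilon^{-2}\log D)$ cells, for polynomially bounded integer data. It also handles signed data and other functions. Its projections are symmetric, however, and its guarantee does not improve as $\alpha\to1$.

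### 2.3 Ideas We Borrow

Poisson projections at many rates, Fourier synthesis, and products of three independent factors appear in [8]. Pettie and Wang [9] estimate general characteristic exponents in this way, and Cohen [10] earlier combined estimates of a Laplace transform.

Random rescaling of coordinates is familiar from precision sampling [11]. Drawing a level at random and dividing by its density is a standard debiasing device [12]. Our lower bound adapts the integration by parts behind the van Trees inequality [13].

## 3 The Recentered Estimator

One projection stores $F_{(1)}$. If it is zero, we output zero. Otherwise we divide all projections by it. **We may therefore assume $F_{(1)}=1$**, and multiply the final estimate by $F_{(1)}^\alpha$.

Set
$$Q=\min\Big\{\Lambda,\ \sup_{\alpha\in\mathcal S}1/\Delta\Big\},\qquad T=1+\lceil\log_2Q\rceil .$$
For the analysis, fix $\alpha\in\mathcal S$ and define
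$$\|f\|_q=\Big(\int_0^\infty|s^{-\alpha}f(s)|^q\,\frac{ds}s\Big)^{1/q},\qquad q=1,2.$$

### 3.1 The Weights

Let $\beta_1\le\dots\le\beta_N$ be the left endpoints of intervals of length $N/\Lambda$ that cover $\mathcal S$. For $0<h\le\Lambda/N$, let $\phi$ be continuous on $[0,Nh]$ with slope $\beta_j$ on $[(j-1)h,jh]$. An *$h$-weight* is a random variable $w$ such that $\log w$ has density proportional to $e^{-\phi}$ on $[0,Nh]$.

**Lemma 1** *Let $w$ be an $h$-weight and $(Kf)(s)=\mathrm Ef(sw)$. For every $\alpha\in\mathcal S$,*
$$\|Kf\|_2^2\le\frac eh\,(\mathrm Ew^\alpha)^2\,\|f\|_1^2 .$$

**Proof:** See Appendix A. □

Take independent $h_t$-weights $w_t$, where
$$h_1=\dots=h_T=\frac{\Lambda}{NT},\qquad h_{T+1}=\frac\Lambda N .$$
Let $K_t$ be the corresponding operators. Put $W_0=1$ and $W_t=w_1\cdots w_t$, so that $1\le W_t\le D^2$. With $\mathrm i=\sqrt{-1}$, define
$$\Psi_t(s)=\sum_l\mathrm E\big(1-e^{\mathrm isA_lW_t}\big),\qquad\psi_t=-\operatorname{Im}\Psi_t,\qquad\mu_t=F_{(\alpha)}\,\mathrm EW_t^\alpha .$$
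Then $\Psi_t=K_t\Psi_{t-1}$. Since $|\sin y-y|\le y^2$, the number $\psi_t(s)$ lies in the known interval
$$I_t(s)=[-D,D]\cap\big[s\,\mathrm EW_t-s^2D^4,\ s\,\mathrm EW_t+s^2D^4\big].$$

### 3.2 The Projections

Let $\eta=1-b/2$, $L=13\Lambda/\eta$, and $p(v)=e^{-|v|/L}/(2L)$. A *stage-$t$ sample* consists of three projections, generated as follows.

1. Draw $v$ from the density $p$, and put $\tau=e^v$.
2. Generate three columns of $\mathbf R$. Given $\tau$, all their entries are independent, and each is the sum of Poisson$(\tau)$ independent copies of $W_t$.

Given $\tau$, the resulting projections $x_1,x_2,x_3$ are independent, with characteristic function $e^{-\tau\Psi_t(s)}$.

For a *centering function* $\theta$ with $\theta(s)\in I_t(s)$, define
$$z=\Psi_t+\mathrm i\theta,\qquad\hat z(s)=\frac1{\gamma\,\tau\,p(v)}\prod_{r=1}^3\Big(1-e^{\mathrm i(sx_r-\tau\theta(s))}\Big),\qquad\gamma=3\ln\tfrac43 .\tag{1}$$

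**Lemma 2** *For every fixed centering function, $\mathrm E\hat z(s)=z(s)$ and*
$$\mathrm E\|\hat z\|_1^2\le C\big(\Lambda\|z\|_2^2+F_{(\alpha)}^2\big).$$

**Proof:** See Appendix B. □

The noise is therefore small when $\theta$ is close to $\psi_t$. Moreover, the two lemmas go in opposite directions. Lemma 2 passes from $\|\cdot\|_2$ to $\|\cdot\|_1$ and loses a factor $\Lambda$, while Lemma 1 passes back and gains a factor $h$. Averaging $O(\Lambda/h)$ samples between these steps contracts the centering error.

### 3.3 The Estimator

The sketch holds $n$ samples for each stage $t=1,\dots,T$, where $n$ is a constant multiple of $NT$ fixed in Appendix C. The remaining projections hold $n'$ samples of stage $T+1$. All samples are independent and are collected in one pass. The following iteration runs only at query time.

1. Put $\theta_0(s)=s\,1\{s\le s_0\}$, with $s_0=1$ if $\alpha\le1$ and $s_0=D$ if $\alpha>1$. Let $\hat\Psi_0=-\mathrm i\theta_0$.
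2. For $t=1,\dots,T+1$, let $\theta_t(s)$ be the point of $I_t(s)$ nearest to $-\operatorname{Im}(K_t\hat\Psi_{t-1})(s)$. Let $\bar z_t$ be the average of (1) over the stage-$t$ samples, using $\theta_t$. Put $\hat\Psi_t=\bar z_t-\mathrm i\theta_t$.

Write $z_t=\Psi_t+\mathrm i\theta_t$.

**Lemma 3** *For every $\alpha\in\mathcal S$, we have $\Lambda\,\mathrm E\|z_{T+1}\|_2^2\le CN\mu_{T+1}^2$.*

**Proof:** See Appendix C. □

For $y\ge0$ and $\alpha\in(0,2)\setminus\{1\}$, the following identity is classical [14, Lemma 14.11]:
$$\int_0^\infty\big(1-e^{\mathrm isy}+\mathrm isy\,1\{\alpha>1\}\big)\frac{ds}{s^{1+\alpha}}=\frac{y^\alpha}{\kappa_\alpha},\qquad\kappa_\alpha=-\frac{e^{\mathrm i\pi\alpha/2}}{\Gamma(-\alpha)} .\tag{2}$$
Note that $|\kappa_\alpha|=\alpha\Delta/\Gamma(2-\alpha)\le3\Delta$.

With $W=W_{T+1}$, the *recentered estimator* is
$$\hat F_{(\alpha)}=\operatorname{Re}\frac{\kappa_\alpha}{\mathrm EW^\alpha}\int_0^\infty\Big(\hat\Psi_{T+1}(s)+\mathrm is\,\mathrm EW\,1\{\alpha>1\}\Big)\frac{ds}{s^{1+\alpha}},$$
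and $\hat F_{(1)}=F_{(1)}$.

**Theorem 1** *Let $k\ge CNT^2$. For every $A\ge0$ and every $\alpha\in\mathcal S$,*
$$\mathrm E\hat F_{(\alpha)}=F_{(\alpha)},\qquad\operatorname{Var}\hat F_{(\alpha)}\le C\,\frac{\Delta^2N}{k}\,F_{(\alpha)}^2 .$$

**Proof:** The hypothesis allows $n'\ge k/6$. For every outcome, $\bar z_{T+1}(s)$ and $z_{T+1}(s)$ are $O(\min\{1,s^2\})$. Hence
$$G(\zeta)=\int_0^\infty(\bar z_{T+1}-z_{T+1})(s)\,\frac{ds}{s^{1+\zeta}}$$
is analytic for $0<\operatorname{Re}\zeta<2$. By (2),
$$\hat F_{(\alpha)}/F_{(\alpha)}-1=\operatorname{Re}\big(\kappa_\alpha G(\alpha)\big)/\mu_{T+1}.\tag{3}$$

Given the first $T$ stages, $G(\zeta)$ is an average of $n'$ independent centered terms. Lemmas 2 and 3, together with $F_{(\alpha)}\le\mu_{T+1}$, give
$$\mathrm EG(\zeta)=0,\qquad\mathrm E|G(\zeta)|^2\le\frac{\mathrm E\|\hat z\|_1^2}{n'}\le\frac{CN}k\mu_{T+1}^2\qquad(\operatorname{Re}\zeta=\alpha).\tag{4}$$
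The same moment bound justifies Fubini's theorem. Now combine (3), (4) and $|\kappa_\alpha|\le3\Delta$. □

We always have $T=O(\log2\Lambda)$. For a single order on either side of 1, we have $N=1$, and the condition $k\ge C\log^2(2/\Delta)$ suffices for all $D$.

## 4 Optimality for Every Set of Orders

**Theorem 2** *Suppose $1\notin\mathcal S$ and $N\le k\le c\sqrt D$. For every linear sketch with $k$ projections and every family of estimators, there exist $\alpha\in\mathcal S$ and $A\ge0$ such that*
$$\Pr\Big(|\hat F_{(\alpha)}-F_{(\alpha)}|>c\,\Delta\sqrt{N/k}\;F_{(\alpha)}\Big)\ge\frac12 .$$

**Proof:** See Appendix D. □

Thus, for $CNT^2\le k\le c\sqrt D$,
$$\inf_{\text{sketch, estimators}}\ \ \sup_{\alpha\in\mathcal S,\ 0\ne A\ge0}\ \frac{\mathrm E(\hat F_{(\alpha)}-F_{(\alpha)})^2}{\Delta^2F_{(\alpha)}^2}=\Theta\Big(\frac Nk\Big).$$

The hypothesis of Theorem 1 cannot in general be weakened to $k\ge CN$. The next lemma gives a set with $N=1$ that needs an unbounded number of projections.

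**Lemma 4** *Let $D$ be large and $\mathcal S=[1-1/\Lambda,1)$. If $k$ projections give mean square error at most $\Delta^2F_{(\alpha)}^2$ for all $\alpha\in\mathcal S$ and $A\ge0$, then $k\ge c\log\Lambda/\log\log\Lambda$.*

**Proof:** See Appendix E. □

## 5 Estimating the Entropy Curve

For the full range of orders, the factor $T^2$ can be removed.

**Theorem 3** *Let $0<\nu,\delta<1/2$.*

1. *For every $k\ge C\sqrt\Lambda$, one sketch with $k$ projections gives unbiased estimates of all $F_{(\alpha)}$, $\alpha\in[a,b]$, with variance at most $C\Delta^2\sqrt\Lambda\,F_{(\alpha)}^2/k$.*
2. *With $O(\nu^{-2}\sqrt\Lambda)$ projections, $\Pr(|\hat H_\alpha-H_\alpha|\le\nu)\ge3/4$ for each $\alpha\in[a,b]$. If $D^{-1/5}\le\nu\le c$, every linear sketch with this guarantee has $\Omega(\nu^{-2}\sqrt\Lambda)$ projections.*
3. *With $O(\nu^{-2}\sqrt\Lambda\log(\Lambda/\delta))$ projections,*
$$\Pr\Big(\sup_{\alpha\in[a,b]}|\hat H_\alpha-H_\alpha|\le\nu\Big)\ge1-\delta .$$

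**Proof:** See Appendix F. □

## 6 Conclusions

The $\Delta^2$ variance of Compressed Counting does not require the order to be known in advance. Supporting a set of orders multiplies the variance by its covering number $N$, and this is optimal up to constants.

Three questions remain open: the sharp constants, an efficient finite-precision implementation, and whether the factor $\log\log D$ in the uniform guarantee is necessary.

## A Proof of Lemma 1

Let $\varrho$ be the probability density on $[0,Nh]$ proportional to $e^{\alpha u-\phi(u)}$. Let $j$ be the largest index with $\beta_j\le\alpha$. The covering property gives $\alpha-\beta_j\le N/\Lambda\le1/h$.

The density $\varrho$ is largest at $jh$, and it is at least $\varrho(jh)/e$ on $[(j-1)h,jh]$. Hence $\int\varrho^2\le\max\varrho\le e/h$.

With $g(u)=e^{-\alpha u}f(e^u)$, we have
$$e^{-\alpha u}(Kf)(e^u)=\mathrm Ew^\alpha\int g(u+u')\varrho(u')\,du' .$$
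Young's convolution inequality completes the proof.

## B Proof of Lemma 2

**The mean.** For $\operatorname{Re}z\ge0$,
$$\int_0^\infty(1-e^{-\tau z})^3\,\frac{d\tau}{\tau^2}=\gamma z .$$
For $z>0$, this follows from integration by parts and Frullani's integral. It extends to the closed half-plane by analyticity and dominated convergence.

Given $\tau$, the three factors in (1) are independent, and each has mean $1-e^{-\tau z(s)}$. Integrating over $v$ gives $\mathrm E\hat z=z$.

**The second moment.** Given $\tau$, each factor has second absolute moment
$$2\operatorname{Re}(1-e^{-\tau z})\le4\min\{1,\tau|z|\}.$$
Write $d\omega=s^{-1-\alpha}ds$. Minkowski's inequality gives
$$\mathrm E\|\hat z\|_1^2\le\frac{64}{\gamma^2}\int\frac{B(v)^2}{p(v)}\,dv,\qquad B(v)=\frac1\tau\int\min\{1,\tau|z|\}^{3/2}\,d\omega .\tag{5}$$

**The range $|v|\le L$.** For any measurable set $E$, the substitution $y=s^{-\alpha}$ shows that $\int_Es^{-\alpha}d\omega\ge\frac\alpha2\omega(E)^2$. Put $\lambda(r)=r\,\omega\{|z|>r\}$. Then
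$$\|z\|_2^2=\int_0^\infty2r\int_{|z|>r}s^{-\alpha}\,d\omega\,dr\ge\alpha\int_0^\infty\lambda(r)^2\,\frac{dr}r .$$
On the other hand,
$$B(v)=\frac32\int_0^{1/\tau}(\tau r)^{1/2}\lambda(r)\,\frac{dr}r .$$
In logarithmic variables, this is a convolution with a kernel of total mass 3. Young's inequality gives $\int B^2dv\le9\|z\|_2^2/\alpha$. Since $1/p\le2eL$ on $[-L,L]$, this range contributes at most $C\Lambda\|z\|_2^2$ to (5).

**The range $|v|>L$.** Both $\theta(s)$ and $\psi_t(s)$ lie in $I_t(s)$, and $0\le\operatorname{Re}\Psi_t\le\min\{2D,s^2D^4\}$. Thus $|z|\le4\min\{D,s^2D^4\}$.

Put $y=\min\{1,4\tau D\}$. Splitting the integral that defines $B$ at $s^2=y/(4\tau D^4)$ gives
$$B(v)\le C\tau^{-1}y^{(3-\alpha)/2}(\tau D^4)^{\alpha/2}.$$
This is at most $CD^4\tau^{-\eta}$ for $\tau\ge1$, and at most $CD^5\tau^{1/2}$ for $\tau\le1$. Since $\eta<1/2$, we obtain $B(v)\le CD^5e^{-\eta|v|}$.

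As $1/L\le\eta$, the contribution to (5) is at most
$$CLD^{10}e^{-\eta L}=CLD^{-3}\le CD^{-2}.$$
Finally, $F_{(\alpha)}\ge F_{(2)}\ge1/D$.

## C Proof of Lemma 3

**The initial error.** We first show that
$$\|\psi_0-\theta_0\|_1\le CQF_{(\alpha)} .\tag{6}$$
By scaling, $\|\sin(sA_l)-sA_l1\{sA_l\le1\}\|_1\le CA_l^\alpha$. Since $\sum_lA_l=1$, it remains to bound
$$J=\sum_{l:A_l>0}A_l\Big|\int_{s_0}^{1/A_l}s^{-\alpha}ds\Big| .$$

If $\alpha<1$, then $F_{(\alpha)}\le D^\Delta$, and
$$J=\frac{F_{(\alpha)}-1}\Delta\le F_{(\alpha)}\frac{1-D^{-\Delta}}\Delta\le F_{(\alpha)}\min\{1/\Delta,\Lambda\}.$$
If $\alpha=1$, then $J=H_1\le\Lambda$.

If $\alpha>1$, then $F_{(\alpha)}\ge D^{-\Delta}$, and
$$J=\sum_lA_l\frac{|A_l^\Delta-D^{-\Delta}|}\Delta\le\frac{2F_{(\alpha)}}\Delta .$$
In this sum, a term with $A_l\ge1/D$ is at most $\Lambda A_l^\alpha$. Any other term is at most $D^{-\Delta}A_l\ln\frac1{DA_l}\le D^{-\Delta-1}$. So we also have $J\le(\Lambda+1)F_{(\alpha)}$. This proves (6).

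**The recursion.** Put $\epsilon_t=\Lambda\,\mathrm E\|z_t\|_2^2/\mu_t^2$. For $0\le t\le T$,
$$\operatorname{Re}z_{t+1}=K_{t+1}\operatorname{Re}\Psi_t,\qquad\|\operatorname{Re}\Psi_t\|_1=\mu_t\int_0^\infty\frac{1-\cos s}{s^{1+\alpha}}\,ds\le C\mu_t .$$
Lemma 1 therefore gives $\|\operatorname{Re}z_{t+1}\|_2^2\le C\mu_{t+1}^2/h_{t+1}$.

Projecting onto $I_{t+1}(s)$ cannot increase the distance to $\psi_{t+1}(s)$. Hence
$$|\operatorname{Im}z_{t+1}|\le|\operatorname{Im}K_{t+1}(\hat\Psi_t-\Psi_t)| .$$
For $t=0$, Lemma 1 and (6) now give $\epsilon_1\le CNTQ^2$.

For $t\ge1$, we have $\hat\Psi_t-\Psi_t=\bar z_t-z_t$. Given the earlier stages, this is an average of $n$ independent centered functions. By Lemmas 1 and 2,
$$\mathrm E\|\operatorname{Im}z_{t+1}\|_2^2\le\frac{\mathrm E\|K_{t+1}\hat z\|_2^2}n\le\frac{C\mu_{t+1}^2}{nh_{t+1}}(\epsilon_t+1).$$
Thus, for a constant $C_1$ that does not depend on $n$,
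$$\epsilon_{t+1}\le C_1\frac\Lambda{h_{t+1}}\Big(1+\frac{\epsilon_t}n\Big).$$

Choose $n=\lceil4C_1\rceil NT$. Then $\epsilon_{t+1}\le C_1NT+\epsilon_t/4$ for $1\le t<T$. Since $4^{T-1}\ge Q^2$, it follows that $\epsilon_T\le CNT$. The last step has $\Lambda/h_{T+1}=N$, so
$$\epsilon_{T+1}\le C_1N(1+\epsilon_T/n)\le CN.$$

## D Proof of Theorem 2

We construct blocks of coordinates, each responsible for a constant fraction of one moment. We then show that some block receives only $O(k/N)$ of the sketch's dimensions. Because $1\le k\le c\sqrt D$, we may assume that $D$ is large.

**The blocks.** Let $r=\lceil N/8\rceil$. There are orders $\alpha_1<\dots<\alpha_r$ in $\mathcal S$ whose gaps are at least $N/(4\Lambda)$. This is trivial if $N=1$. Otherwise, take a maximal subset of $\mathcal S$ with gaps exceeding $(N-1)/(2\Lambda)$. Intervals of length $(N-1)/\Lambda$ centered at its points cover $\mathcal S$, so it has at least $N$ points.

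Put $h=\lceil\Lambda/N\rceil\le2\Lambda/N$. Block $j$ has size $n_j$ and height $y_j$, where
$$n_j=2^{h(r-j)}\lceil\sqrt D\rceil,\qquad y_1=1,\qquad y_{j+1}=2^{h/\alpha_j}y_j .$$
Since $h(r-1)\le\Lambda/4$, the blocks fit into $D$ coordinates. All other coordinates are zero and are ignored.

Let $M_j=n_jy_j^{\alpha_j}$. Consecutive terms of the sequence $(n_my_m^{\alpha_j})_m$ have ratio $2^{h(\alpha_j/\alpha_m-1)}$. This is at least $2^{1/8}$ for $m<j$, equals 1 for $m=j$, and is at most $2^{-1/8}$ for $m>j$. Therefore
$$\sum_mn_my_m^{\alpha_j}\le CM_j,\qquad\sum_mn_my_m^{2\alpha_j}\le CM_j^2/\sqrt D .\tag{7}$$

**The random input.** For a coordinate $l$ in block $j$, set
$$A_l=y_j(1+\sigma_j\xi_l).$$
All $\xi_l$ and $\sigma_j$ are independent. Each $\xi_l$ has density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Each $\sigma_j$ has the density $f_0$ obtained by rescaling $f$ to $[1/4,1/2]$. Both densities vanish at their endpoints and have finite Fisher information.

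Condition on the algorithm's randomness. Append the $r$ block indicators as columns of $\mathbf R$, which then has rank at most $2k$. Let $E$ be diagonal with entries $y_j\sigma_j$ on block $j$. Let $\Pi$ be the orthogonal projection onto the column space of $E\mathbf R$, and let $P_j$ be the coordinate projection onto block $j$. The range of $\Pi$ contains every block indicator.

**A direction the sketch cannot see.** Define
$$\mathcal D_j=\sigma_j\frac\partial{\partial\sigma_j}-\langle\Pi P_j\xi,\nabla_\xi\rangle .$$
Then $\mathcal D_jA=E(I-\Pi)P_j\xi$, so $\mathcal D_j(\mathbf R^{\mathrm T}A)=0$.

For smooth $U(\sigma,\xi)$, integration by parts gives $\mathrm E\,\mathcal D_jU=\mathrm E\,UZ_j$, where
$$Z_j=-1-\sigma_j\frac{f_0'}{f_0}(\sigma_j)+\sum_{l,l'}(\Pi P_j)_{ll'}\Big(1\{l=l'\}+\xi_{l'}\frac{f'}f(\xi_l)\Big).$$
The terms in parentheses have mean zero and bounded variance. They are uncorrelated unless their unordered index pairs agree. Thus $\mathrm EZ_j^2\le C(1+\mathrm E\|\Pi P_j\|_F^2)$.

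Now average over the algorithm's randomness as well. Since $\sum_j\|\Pi P_j\|_F^2=\operatorname{tr}\Pi\le2k$, some $j$ satisfies
$$\mathrm EZ_j^2\le Ck/N .\tag{8}$$
Fix this $j$, and write $\alpha=\alpha_j$, $F=F_{(\alpha)}$ and $M=M_j$.

**The moment changes in this direction.** Because $I-\Pi$ annihilates the block indicators,
$$\mathcal D_jF=\langle g,(I-\Pi)P_j\xi\rangle,\qquad g_l=\alpha\sigma_my_m^\alpha\big((1+\sigma_m\xi_l)^{\alpha-1}-1\big)\quad(l\text{ in block }m).$$
The mean value theorem gives
$$|g_l|\le C\Delta y_m^\alpha,\qquad\operatorname{sgn}(\alpha-1)\,g_l\xi_l\ge c\Delta y_m^\alpha\xi_l^2 .$$
By (7), $|g|\le C\Delta MD^{-1/4}$. Also, $\mathrm E|\Pi P_j\xi|\le\sqrt{2k}$. The average of $\xi_l^2$ over block $j$ has a positive constant mean and standard deviation at most $D^{-1/4}$. Consequently,
$$\operatorname{sgn}(\alpha-1)\,\mathcal D_jF\ge\Delta M(c_1-\mathcal E),\tag{9}$$
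where $c_1>0$ is a constant, $\mathcal E\ge0$, and $\mathrm E\mathcal E\le C\sqrt k\,D^{-1/4}\le c_1/4$.

**Conclusion.** Choose a smooth $\chi$ with $|\chi|\le2$, $0\le\chi'\le1$, and $\chi'=1$ on $[-1,1]$. For $u>0$, put $Y=(F-\hat F)/u$. If $\hat F$ is a smooth function of the sketch, then $\mathcal D_j\hat F=0$, so
$$\mathrm E\big[\chi'(Y)\,\mathcal D_jF\big]=u\,\mathrm E\big[\chi(Y)Z_j\big].$$
The identity extends to measurable $\hat F$. Indeed, with the algorithm's randomness fixed, we can approximate $\hat F$ almost surely by smooth functions of the sketch and apply dominated convergence.

By (8) and (9),
$$\Pr(|\hat F-F|\le u)\le\mathrm E\chi'(Y)\le\frac14+\frac{Cu}{\Delta M}\sqrt{\frac kN}.$$
This is at most $1/2$ for $u=c\Delta M\sqrt{N/k}$. Since $F\le CM$ by (7), some fixed input satisfies the theorem.

## E Proof of Lemma 4

Let $r=k+1$. We may assume $2\le r\le\log\Lambda$. Put $h=\lfloor\Lambda/r\rfloor$, and take disjoint blocks of sizes $2^{hm}$, $0\le m<r$. Draw $y$ uniformly from $[1,2]^r$, and spread mass $y_m$ evenly over block $m$.

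For $1\le j\le r$, let $\alpha_j=1-j/(r\Lambda)$ and $q_j=2^{hj/(r\Lambda)}$. Since $q_j^m\le2$,
$$F_{(\alpha_j)}=\sum_my_m^{\alpha_j}q_j^m=\sum_my_mq_j^m+O(r/\Lambda).$$
By hypothesis, each of these moments is estimated with root mean square error $O(r/\Lambda)$.

The nodes $q_j\in[1,2]$ are separated by at least $c/r^2$. Lagrange interpolation therefore bounds the norm of the inverse Vandermonde matrix by $r^{Cr}$. So $y$ can be estimated with root mean square error at most $r^{Cr}/\Lambda$.

However, the sketch gives only $r-1$ linear measurements of $y$. Fix a direction in their kernel, and condition on the component of $y$ orthogonal to it. Then $y$ is uniform on a chord of the cube, along which the sketch is constant. With probability at least $1/2$, the point $y$ is at distance at least $1/(4r)$ from the boundary, and the chord then has length at least $1/(2r)$.

The root mean square error is therefore at least $c/r$. Hence $r^{Cr}\ge c\Lambda$, which proves the lemma.

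## F Proof of Theorem 3

For bounded $D$ we store $A$ itself, so assume that $D$ is large. Divide $[a,b]$ into the *core* $\{\Delta\le2/\Lambda\}$ and the non-empty *shells*
$$\{2^{-j-1}<\Delta\le2^{-j},\ \Delta>2/\Lambda\},\qquad j\ge0 .$$
Build the sketch of Section 3 for the closed $1/\Lambda$-neighborhood of each piece. These neighborhoods lie in $[a/2,1+b/2]$.

**Part 1.** For shell $j$, we have $N_j\le C\sqrt{2^{-j}\Lambda}$ and $T_j\le j+3$. For the core, $N\le3$ and $T=O(\log\Lambda)$. Give each piece $CN(T^2+k')$ projections, using its own $N$ and $T$. The total is at most $C\sqrt\Lambda(1+k')$, and Theorem 1 gives relative variance at most $C\Delta^2/k'$ on every piece. Take $k'$ to be a small constant multiple of $k/\sqrt\Lambda$.

**Part 2.** For the core, use $s_0=1$ on both sides of 1. When $1<\alpha\le1+3/\Lambda$, this adds at most $\int_1^Ds^{-\alpha}ds\le\Lambda\le e^3QF_{(\alpha)}$ to the left side of (6). All bounds therefore remain valid, and each piece now has a single analytic error function $G$.

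Set $\hat H_\alpha=(1-\alpha)^{-1}\log\hat F_{(\alpha)}$, with any value if $\hat F_{(\alpha)}\le0$. By (3), $\hat F_{(\alpha)}$ is analytic across $\alpha=1$, where it equals 1. We define $\hat H_1$ by continuity.

Let $J$ be an interval of length at most $1/\Lambda$ inside one piece. Consider the circle of radius $1/\Lambda$ about its midpoint. Cauchy's formula bounds $\sup_J|G|^2$ by four times the average of $|G|^2$ on this circle.

As $\alpha$ ranges over the real parts of points on the circle, $\mu_{T+1}$ varies by at most a constant factor. Indeed, $1\le W\le D^2$, and $\log F_{(\alpha)}$ is convex on $(0,2]$ with values in $[-\Lambda,\Lambda]$. Hence (3) and (4) give
$$\mathrm E\sup_{\alpha\in J\setminus\{1\}}\frac{(\hat F_{(\alpha)}/F_{(\alpha)}-1)^2}{\Delta^2}\le\frac C{k'} .$$

Take $k'=C/\nu^2$ with $C$ large. By Markov's inequality, with probability at least $3/4$ the relative error is at most $\nu\Delta/2$ throughout $J$. On this event,
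$$\sup_{\alpha\in J}|\hat H_\alpha-H_\alpha|\le\nu .\tag{10}$$
This proves the upper bound.

Conversely, an additive error $\nu$ in $H_\alpha$ gives a relative error of at most $2\nu\Delta$ in $F_{(\alpha)}$, using one more projection for $F_{(1)}$. Apply Theorem 2 to $[a,b]\setminus\{1\}$, for which $N=\Theta(\sqrt\Lambda)$, padding the sketch to $N$ projections if necessary. We obtain
$$\max\{k+1,N\}\ge c\min\{N/\nu^2,\sqrt D\}.$$
In the stated range of $\nu$, this gives $k=\Omega(\nu^{-2}\sqrt\Lambda)$.

**Part 3.** Cover $[a,b]$ by $O(\Lambda)$ intervals $J$ as above. Take the pointwise median of $O(\log(\Lambda/\delta))$ independent estimates of the curve. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, on every $J$ a majority of the estimates satisfy (10). The median then has error at most $\nu$ everywhere.
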